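# Bandits with History: The Exact Threshold for Constant Regret and the Optimal Rate Beyond It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits with rewards in $[0,1]$ in which $H_j$ observations of each arm $j$ are available before play begins. Shivaswamy and Joachims showed that logarithmically many observations give constant regret over $n$ rounds, and later work found the optimal coefficient of $\log n$ in the regret. We determine the optimal regret in the range where this coefficient is zero. We give a necessary and sufficient condition on the history for constant regret, the exact value of the constant at the threshold, and the exact exponent with which regret vanishes beyond it. One anytime index policy attains all three. The matching lower bounds hold for every algorithm with a polylogarithmic regret guarantee.

## 1 Introduction

A bandit algorithm is often deployed after its arms have already been tried, for instance in a pilot study or an earlier version of a product. The designer then wants to know how much of this history removes the need to explore, and what further data would gain.

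Shivaswamy and Joachims [17] gave the first answer. If arm $j$ has gap $\Delta_j>0$ and $H_j$ historic observations, and the best arm has $H_*$, their algorithm HUCB1 pulls arm $j$ at most

$$1+l_j^+ +O\Big(\frac1{1+H_j}+\frac1{1+H_*}\Big),\qquad l_j^+:=\Big(\frac{8\log(n+H_j)}{\Delta_j^2}-H_j\Big)_+, \tag{1}$$

times in expectation over $n$ rounds. So roughly $8\log n/\Delta_j^2$ observations suffice for constant regret.

Lower bounds and worst-case rates were later obtained in [9, 3, 16]. The sharpest instance-dependent results we know are those of Prevost et al., for Gaussian rewards [14] and for rewards in $[0,1]$ [15]. Their model also allows biased history. As the permitted bias tends to zero, their leading term becomes $(\log n/\kappa_j-H_j)_+$, where $\kappa_j$ is the Lai–Robbins divergence of arm $j$. In [15] the error terms are $O((\log n)^{4/5}(\log\log n)^{1/5})$ in the upper bound and $o(\log n)$ in the lower bound. Once $H_j\ge\log n/\kappa_j$, only these error terms remain, so the bounds do not distinguish growing, constant and vanishing regret.

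This paper settles that range. Write $L=\log n$. Among algorithms with a polylogarithmic guarantee such as (1), we prove the following.

- **The transition (Theorem 7).** Around $H_j=L/\kappa_j$, the optimal number of pulls is $(1+o(1))\,\mathbf E(L/\kappa_j-H_j+w_jZ)_+$. Here $Z$ is standard normal and $w_j$ is an explicit multiple of $\sqrt L$. The error is multiplicative, and the formula extends into a range where its value tends to zero.
- **The threshold (Corollary 8).** Constant regret is possible if and only if every suboptimal arm has
$$H_j\ge L/\kappa_j+w_j\sqrt{\log L-2\log\log L-O(1)}.$$
- **The rate beyond it (Theorem 10).** For every history, balanced or not, the optimal regret is $e^{-(1\pm\eta)\Gamma}$ up to a factor $O(L)$. Here $\eta>0$ is arbitrary and $\Gamma$ is the smaller of two explicit testing exponents.

The algorithm is not new in substance. It is empirical KL-UCB [2] on the pooled sample, with a threshold of the form used by Agrawal, Juneja and Koolen [1]. Our contribution is the analysis and the lower bounds. Without history, Gaussian fluctuations of the number of pulls were established for UCB and Thompson sampling by Fan and Glynn [6].

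## 2 Problem Definition and Notation

Arm $j\in\{1,\dots,K\}$ has a law $\nu_j$ on $[0,1]$ with mean $\mu_j$. We assume $\mu_*:=\max_j\mu_j<1$ and put $\Delta_j=\mu_*-\mu_j$. The set of optimal arms is $\mathcal O$, and at least one arm lies outside it.

The rewards $X_{j,1},X_{j,2},\dots$ of arm $j$ have law $\nu_j$, and all rewards are independent. The first $H_j$ of them form the history, and the $k$th online pull reveals $X_{j,H_j+k}$. The vector $\mathbf H=(H_1,\dots,H_K)$ is arbitrary but not random. We write $\hat\nu_{j,s}$ and $\hat\mu_{j,s}$ for the empirical law and mean of the first $s$ rewards, with $\hat\mu_{j,0}=0$. The number of online pulls in $n$ rounds is $T_j(n)$, and the regret is $R_n=\sum_j\Delta_j\mathbf E[T_j(n)]$.

Algorithms may randomize and are not told $n$. An algorithm is **regular** if there are $C_0,p>0$ such that

$$\mathbf E[T_j(n)]\le C_0\big(\log(en)/\Delta_j\big)^p \tag{2}$$

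for all instances, all $\mathbf H$, all $n$ and all $j\notin\mathcal O$. This is modeled on the uniformly super-fast convergence of [8]. With $a=8/\Delta_j^2$ we have $l_j^+\le a\log(n+a)$, so any algorithm that satisfies (1) up to an absolute additive constant is regular.

Constants $c,C,n_0>0$ may depend on the instance, on $C_0$ and $p$, and on accuracy parameters $\eta,\delta$. **They never depend on $n$ or $\mathbf H$.** We use $0\cdot\infty=0$ and abbreviate

$$L=\log n,\qquad u=L^{1/3},\qquad N=\lceil L^2\rceil .$$

**Divergence.** For a law $Q$ on $[0,1]$ with mean $\mu(Q)$, and for $m\in[0,1)$, let

$$D(Q,m)=\max_{\lambda\in[0,1]}\mathbf E_Q\log\Big(1-\lambda+\lambda\frac{1-X}{1-m}\Big). \tag{3}$$

Honda and Takemura [10] proved that $D(Q,m)=\inf\{\mathrm{KL}(Q,Q'):\mu(Q')\ge m\}$, where $Q'$ ranges over laws on $[0,1]$. The function $D$ is convex in $Q$, nondecreasing in $m$, and zero when $\mu(Q)\ge m$. For $m\le m'<1$,

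$$D(Q,m)\ge2(m-\mu(Q))_+^2,\qquad D(Q,m')\le D(Q,m)+\frac{m'-m}{1-m'}. \tag{4}$$

The first bound is Pinsker's inequality. The second holds because replacing $m$ by $m'$ multiplies the argument of the logarithm by at most $(1-m)/(1-m')$. We set $\kappa_j=D(\nu_j,\mu_*)$.

**Rate functions.** Let $I_j(m)=\sup_{\theta\in\mathbb R}\{\theta m-\log\mathbf E e^{\theta X_{j,1}}\}$, so that $I_j(m)\ge2(m-\mu_j)^2$. We use the maximal Chernoff bound

$$\mathbf P[\exists s\ge h:\ \hat\mu_{j,s}\ge m]\le e^{-hI_j(m)}\qquad(m\ge\mu_j) \tag{5}$$

and its analogue for the lower tail.

An instance is **overlapping** if $\nu_j((\mu_*,1])>0$ and $\nu_o([0,\mu_j))>0$ for all $j\notin\mathcal O$ and $o\in\mathcal O$. Examples are Bernoulli instances with means in $(0,1)$ and instances with full support. Under overlap, $I_j$ and $I_o$ are finite and continuous on a neighborhood of $[\mu_j,\mu_*]$. There, for $i\in\{j,o\}$, we have $I_i(m)=\mathrm{KL}(\nu_i^m,\nu_i)$, where $\nu_i^m$ is the exponential tilt of $\nu_i$ with mean $m$.

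Put $\bar\mu_j=(\mu_j+\mu_*)/2$. On an overlapping instance, uniform continuity gives the following for each $\eta>0$ and all small enough $\delta$. If $m\in[\mu_j,\mu_*]$ and $|m'-m|\le2\delta$, then

$$\begin{aligned}|I_j(m')-I_j(m)|&\le\eta I_j(m)&&\text{when }m\ge\bar\mu_j,\\ |I_o(m')-I_o(m)|&\le\eta I_o(m)&&\text{when }m\le\bar\mu_j.\end{aligned} \tag{6}$$

Finally, define

$$B(\mathbf H)=\min_{j\notin\mathcal O}\ \min_{m\in[\mu_j,\mu_*]}\Big\{H_jI_j(m)+\sum_{o\in\mathcal O}H_oI_o(m)\Big\}.$$

This is the Chernoff exponent of the event that the history ranks a suboptimal arm first. Taking $m=\mu_*$ shows that $B(\mathbf H)\le H_jI_j(\mu_*)$ for every $j\notin\mathcal O$.

## 3 A Limit on Every Regular Algorithm

We first show that a regular algorithm cannot abandon an arm until a certain random walk has climbed to about $\log n$. The steps of this walk come from the optimality conditions for (3), which are due to [10].

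For $\mu(Q)\le\mu_*$, let $\xi_Q(x)=\log(1-\lambda+\lambda\frac{1-x}{1-\mu_*})$, where $\lambda$ attains $D(Q,\mu_*)$. We take $\lambda=0$ if $\mu(Q)=\mu_*$.

**Lemma 1** *There is a law $\tilde Q$ on $[0,1]$ with mean $\mu_*$ such that $\tilde Q\ge e^{-\xi_Q}Q$ as measures. Moreover, $\mathbf E_Qe^{-\xi_Q}\le1$ and $\mathbf E_Q\xi_Q^2\le V:=1+\log^2(1-\mu_*)$.*

**Proof** If $\mu(Q)=\mu_*$, take $\tilde Q=Q$. Otherwise let $Y=(1-X)/(1-\mu_*)$. The concave objective in (3) has derivative $\mathbf E_QY-1>0$ at zero, so $\lambda>0$. Its left derivative at $\lambda$ is $(1-\mathbf E_Qe^{-\xi_Q})/\lambda$. Hence $\mathbf E_Qe^{-\xi_Q}\le1$, with equality if $\lambda<1$.

The identity $(1-\lambda)\mathbf E_Qe^{-\xi_Q}+\lambda\mathbf E_Q[Ye^{-\xi_Q}]=1$ now gives $\mathbf E_Q[Ye^{-\xi_Q}]=1$. Complete $e^{-\xi_Q}Q$ to a probability law $\tilde Q$ by adding an atom at $1$, where $Y=0$. Then $\mathbf E_{\tilde Q}Y=1$, so $\tilde Q$ has mean $\mu_*$. The last claim follows from $\xi_Q\le-\log(1-\mu_*)$ and from $x^2\le e^{-x}$ for $x\le0$. ∎

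Fix $j\notin\mathcal O$. Let $\mathbf P_Q$ refer to the instance in which $\nu_j$ is replaced by $Q$, and put

$$S_s^Q=\sum_{i\le s}\xi_Q(X_{j,i}),\qquad\tau=H_j+T_j(n).$$

The next lemma is the change of measure of Lai and Robbins [12], with an alternative that moves with $n$.

**Lemma 2** *For a regular algorithm, all $n\ge n_0$, all $\mathbf H$ and all $Q$ with $\mu(Q)\le\mu_*$,*
$$\mathbf P_Q[\tau\le N,\ S^Q_\tau\le L-u]\le e^{-u/2}.$$

**Proof** Let $Q'$ be the mixture of $\tilde Q$, with weight $1-1/N$, and the point mass at $1$. Under $\mathbf P_{Q'}$, every arm other than $j$ has gap at least $(1-\mu_*)/N$.

The event $\{\tau=s\}$ depends on arm $j$ only through its first $s$ rewards. For $s\le N$ we have $Q'^{\otimes s}\ge\frac14e^{-S^Q_s}Q^{\otimes s}$. Sum over $s$, then apply Markov's inequality and (2) to the other arms. The probability in question is at most

$$4ne^{-u}\,\mathbf P_{Q'}[T_j(n)\le N]\le\frac{4ne^{-u}}{n-N}\,KC_0\Big(\frac{N\log(en)}{1-\mu_*}\Big)^p\le CL^{3p}e^{-u}.$$

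This is at most $e^{-u/2}$ for large $n$, uniformly in $Q$. ∎

For $Q=\nu_j$ we write $\xi_j$ and $S_s$. The step $\xi_j$ has mean $\kappa_j>0$ and a finite moment generating function near zero. Its variance $v_j$ is positive unless $\nu_j$ is a point mass.

## 4 Algorithm and Analysis

We prove a finite-time bound with the same shape as (1): an exploration term plus a remainder that does not depend on $n$. We then evaluate it near the threshold and beyond it, with a matching lower bound in each case.

### 4.1 HKLUCB: KL-UCB with Historic Data

Let $g(t)=(t+3)\log^2(t+3)$ and $\beta(t,s)=\log((s+1)g(t))$. Note that $\sum_{t\ge1}1/g(t)\le1/\log3<1$.

> **Algorithm 1 – HKLUCB**
>
> In round $t$, pull an arm $j$ with the largest index $U_{j,s}(t)$, where $s=H_j+T_j(t-1)$ and
> $$U_{j,s}(t)=\sup\{m\in[0,1):\ sD(\hat\nu_{j,s},m)\le\beta(t,s)\}.$$

For $s=0$ we read $sD$ as zero. By (4), $D$ is continuous in $m$. So for $m<1$, we have $U_{j,s}(t)\ge m$ exactly when $sD(\hat\nu_{j,s},m)\le\beta(t,s)$. Also,

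$$U_{j,s}(t)\ge\hat\mu_{j,s},\qquad 2s\,(U_{j,s}(t)-\hat\mu_{j,s})^2\le\beta(t,s). \tag{7}$$

The mixture martingale method of [1] shows that an optimal arm is underestimated with probability at most $1/g(t)$. We tilt the martingale so that this factor is multiplied by the full Chernoff factor of the history. Related deviation bounds at a fixed sample size appear in [11].

**Lemma 3** *For $o\in\mathcal O$, $m\in[0,\mu_*]$ and $t\ge1$,*
$$\mathbf P[\exists s\ge H_o:\ U_{o,s}(t)<m]\le e^{-H_oI_o(m)}/g(t).$$

**Proof** Let $W_s(\lambda)=\prod_{i\le s}(1-\lambda+\lambda\frac{1-X_{o,i}}{1-m})$ and $\bar W_s=\int_0^1W_s(\lambda)\,d\lambda$. The polynomial $W_s$ is a nonnegative combination of the functions $\lambda^k(1-\lambda)^{s-k}$. Each of these is at most $\binom sk^{-1}$, which is $s+1$ times its integral. This gives the universal portfolio bound [4], $e^{sD(\hat\nu_{o,s},m)}\le(s+1)\bar W_s$. Therefore $U_{o,s}(t)<m$ implies both $\bar W_s>g(t)$ and $\hat\mu_{o,s}<m$.

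Let $\phi(\theta)=\mathbf Ee^{\theta(m-X)}$ with $X\sim\nu_o$, and take $\theta\ge0$ with $\phi'(\theta)\le0$. Then

$$\mathbf E\Big[\Big(1-\lambda+\lambda\frac{1-X}{1-m}\Big)e^{\theta(m-X)}\Big]=\phi(\theta)+\frac{\lambda\phi'(\theta)}{1-m}\le\phi(\theta)\le1.$$

So $Z_s=\bar W_se^{\theta s(m-\hat\mu_{o,s})}$ is a nonnegative supermartingale with $\mathbf EZ_{H_o}\le\phi(\theta)^{H_o}$. On the event in the lemma, $Z_s>g(t)$ for some $s\ge H_o$. By Ville's inequality this has probability at most $\phi(\theta)^{H_o}/g(t)$.

Since $\phi$ is convex and $\phi'(0)\le0$, its infimum over the permitted $\theta$ equals its infimum over $\mathbb R$, which is $e^{-I_o(m)}$. ∎

**Theorem 4** *For every $j\notin\mathcal O$, every $n$ and every $\mathbf H$, HKLUCB satisfies*

$$\mathbf E[T_j(n)]\le\sum_{s=H_j}^{H_j+n-1}\mathbf P\big[sD(\hat\nu_{j,s},\mu_*)\le\beta(n,s)+1\big]+\rho_j(\mathbf H). \tag{8}$$

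*The remainder does not depend on $n$, and:*

*(a) $\rho_j(\mathbf H)\le1$;*

*(b) $\rho_j(\mathbf H)\le Ce^{-c\min_iH_i}$;*

*(c) on an overlapping instance, $\rho_j(\mathbf H)\le Ce^{-(1-\eta)B(\mathbf H)}$ for each $\eta\in(0,1)$.*

**Proof** Call a pull of arm $j$, made in round $t$ with $s$ samples in hand, *unjustified* if $sD(\hat\nu_{j,s},\mu_*)>\beta(t,s)+1$. Each value of $s$ is used at most once, so the sum in (8) accounts for all other pulls. Let $\rho_j$ be the expected number of unjustified pulls in an infinite run.

At an unjustified pull the index of arm $j$ is below $\mu_*$, and hence so is every index. Lemma 3 with $m=\mu_*$ gives $\rho_j\le\sum_t1/g(t)\le1$, which is (a).

For (b) and (c), fix $0<\delta<\min_{i\notin\mathcal O}\Delta_i/8$. For (c), take $\delta$ small enough for (6). Call a pull *narrow* if the index of the pulled arm is at most its empirical mean plus $\delta$, and *wide* otherwise. Let $M$ be the total number of narrow pulls of suboptimal arms.

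*Step 1: narrow pulls.* Let $\mathcal G$ be the set of positive numbers among $\mu_*,\mu_*-\delta,\mu_*-2\delta,\dots$. For $i\notin\mathcal O$ and $m\in\mathcal G$, put

$$b_i(m)=H_iI_i\big(\max\{m-2\delta,\mu_i\}\big)+\sum_{o\in\mathcal O}H_oI_o(m).$$

Consider a narrow pull of arm $i$ in round $t$, with $s$ samples in hand. If its index is at least $\mu_*$, then $\hat\mu_{i,s}\ge\mu_*-\delta$. Summing Chernoff's bound over $s\ge H_i$, the expected number of such pulls is at most $Ce^{-b_i(\mu_*)}$.

Otherwise the index lies in $[m-\delta,m)$ for some $m\in\mathcal G$. Then $\hat\mu_{i,s}\ge m-2\delta$ for some $s\ge H_i$, and the event of Lemma 3 occurs for every $o\in\mathcal O$. These events concern different reward sequences, so they are independent. By (5) and Lemma 3, their intersection has probability at most $e^{-b_i(m)}/g(t)$. Summing over $t$, $m$ and $i$ gives

$$\mathbf EM\le C\sum_{i\notin\mathcal O}\sum_{m\in\mathcal G}e^{-b_i(m)}.$$

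If $m\ge\bar\mu_i$ then $b_i(m)\ge H_i\Delta_i^2/8$, and otherwise $b_i(m)\ge H_o\Delta_i^2/2$ for any $o\in\mathcal O$. Hence $\mathbf EM\le Ce^{-c\min_iH_i}$.

On an overlapping instance we also have $b_i(m)\ge(1-\eta)B(\mathbf H)$. For $m\ge\bar\mu_i$, this follows from $I_i(m-2\delta)\ge(1-\eta)I_i(m)$. For $m<\bar\mu_i$, put $m'=\max\{m-2\delta,\mu_i\}$. Then $I_o(m)\ge(1-\eta)I_o(m')$, by (6) if $m\ge\mu_i$ and by monotonicity otherwise. Hence $\mathbf EM\le Ce^{-(1-\eta)B(\mathbf H)}$.

*Step 2: wide pulls.* By (7), a wide pull of any arm in round $t$ has $2\delta^2s\le\beta(t,s)$. It follows that

$$s\le C_1\log(t+3) \tag{9}$$

for a constant $C_1$ depending on $\delta$. So there is a constant $t_0$ such that, for $t>t_0$, at most $t/4$ of the first $t$ pulls are wide.

Suppose round $t$ is a wide unjustified pull of arm $j$, with index $U<\mu_*$. Since $s\ge H_j$, (9) gives $t+3\ge e^{H_j/C_1}$. By (4),

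$$\beta(t,s)+1<sD(\hat\nu_{j,s},\mu_*)\le\beta(t,s)+\frac{s(\mu_*-U)}{1-\mu_*}.$$

Thus $U<\mu_*-\epsilon_t$, where $\epsilon_t=(1-\mu_*)/(C_1\log(t+3))$. By (7), every arm then has empirical mean below $\mu_*-\epsilon_t$. For $t>t_0$ there are two cases.

- Suboptimal arms received at least half of the first $t$ pulls. Then $M\ge t/4$, so at most $4M$ rounds are of this kind.
- Some optimal arm has at least $t/(2K)$ samples, and its empirical mean is below $\mu_*-\epsilon_t$. By the lower-tail form of (5), this has probability at most $q_t:=Ke^{-t\epsilon_t^2/K}$.

Put $q_t=1$ for $t\le t_0$. Adding the narrow pulls, we get for every $a>0$

$$\rho_j\le5\,\mathbf EM+\sum_{t:\ t+3\ge e^{H_j/C_1}}q_t\le5\,\mathbf EM+e^{-aH_j}\sum_{t\ge1}(t+3)^{aC_1}q_t .$$

The last series converges. Taking $a=1$ proves (b). Taking $a=I_j(\mu_*)$ proves (c), because $B(\mathbf H)\le H_jI_j(\mu_*)$. ∎

The constants in (b) and (c) depend on the instance. Part (a) ensures that the explicit guarantee (1) is kept, up to an additive $2$, at every horizon.

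**Corollary 5** *HKLUCB satisfies $\mathbf E[T_j(n)]\le l_j^++3$ for all $j\notin\mathcal O$, $n$ and $\mathbf H$. In particular, it is regular.*

**Proof** We may assume $n\ge2$, so that $e\,g(n)\le n^6$. Put $\Lambda=\log(n+H_j)$. Every $s$ in (8) has $\beta(n,s)+1\le7\Lambda$. At most $l_j^++1$ terms have $s<8\Lambda/\Delta_j^2$. For each other term, (4) shows that its event implies

$$\sqrt{2s}\,(\hat\mu_{j,s}-\mu_j)\ge(4-\sqrt7)\sqrt\Lambda\ge\sqrt\Lambda .$$

By Hoeffding's inequality this has probability at most $e^{-\Lambda}\le1/n$. These terms therefore sum to at most $1$, and $\rho_j\le1$. ∎

### 4.2 How Much History Gives Constant Regret?

For a suboptimal arm with $v_j>0$, define

$$w_j=\sqrt{v_jL/\kappa_j^3},\qquad z_j=\frac{H_j-L/\kappa_j}{w_j}.$$

Let $\bar\Phi$ be the standard normal upper tail, and let $\psi(z)=\int_z^\infty\bar\Phi(y)\,dy=\mathbf E(Z-z)_+$. The function $\psi$ is decreasing, and

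$$\psi(z)\sim\frac{e^{-z^2/2}}{\sqrt{2\pi}\,z^2}\qquad(z\to\infty). \tag{10}$$

Our upper and lower bounds both reduce to the quantity $G_j(x)=\sum_{s\ge H_j}\mathbf P[S_s\le x]$. The following estimate is proved in Appendix A.

**Lemma 6** *As $n\to\infty$, $G_j(x)=(1+o(1))\,w_j\psi(z_j)$, uniformly over $|x-L|\le2u$ and $z_j\le L^{1/8}$.*

**Theorem 7** *Let $j\notin\mathcal O$ and $v_j>0$. As $n\to\infty$, the following hold uniformly over all $\mathbf H$ with $z_j\le L^{1/8}$.*

*(a) Every regular algorithm has $\mathbf E[T_j(n)]\ge(1-o(1))\,w_j\psi(z_j)$.*

*(b) HKLUCB has $\mathbf E[T_j(n)]\le(1+o(1))\,w_j\psi(z_j)+\rho_j(\mathbf H)$. The last term can be omitted if $\min_iH_i\ge L^{1/3}$.*

**Proof** By (10), $w_j\psi(z_j)\ge e^{-L^{1/4}}$ for large $n$. So any term of size $L^Ce^{-cL^{1/3}}$ is negligible. Also, Chernoff's bound gives

$$\sum_{s>N}\mathbf P[S_s\le s\kappa_j/2]\le Ce^{-cL^2}. \tag{11}$$

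(a) Let $H_j\le s\le N$. Suppose that $S_s\le L-2u$ and $\tau\le s$. Then either $S_\tau\le L-u$, or $S_q-S_s>u$ for some $q\le s$. The first alternative has probability at most $e^{-u/2}$ by Lemma 2. The second has probability at most $e^{-u}$ by Ville's inequality, since $k\mapsto e^{S_{s-k}-S_s}$ is a supermartingale by Lemma 1. Hence

$$\mathbf P[\tau>s]\ge\mathbf P[S_s\le L-2u]-2e^{-u/2}.$$

Now $\mathbf E[T_j(n)]=\sum_{s\ge H_j}\mathbf P[\tau>s]$. Using (11) for the terms with $s>N$, we obtain

$$\mathbf E[T_j(n)]\ge G_j(L-2u)-2(N+1)e^{-u/2}-Ce^{-cL^2},$$

and Lemma 6 gives (a).

(b) By (3), $sD(\hat\nu_{j,s},\mu_*)\ge S_s$. For large $n$, the threshold $\beta(n,s)+1$ is at most $L+u$ when $s\le N$, and at most $s\kappa_j/2$ when $s>N$. So (8) and (11) give, for every $\mathbf H$,

$$\mathbf E[T_j(n)]\le G_j(L+u)+Ce^{-cL^2}+\rho_j(\mathbf H). \tag{12}$$

Lemma 6 and Theorem 4(b) complete the proof. ∎

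When $z_j\to-\infty$, the formula reduces to the known leading term $L/\kappa_j-H_j$. At $H_j=\lceil L/\kappa_j\rceil$ that term is exhausted, yet every regular algorithm still makes at least $(1-o(1))w_j/\sqrt{2\pi}$ pulls, which is of order $\sqrt{\log n}$. To locate the threshold for constant regret, put

$$H_j^{\mathrm c}(a)=\frac L{\kappa_j}+\sqrt{\frac{v_jL}{\kappa_j^3}\,\big(\log L-2\log\log L+a\big)},\qquad a\in\mathbb R.$$

**Corollary 8** *Suppose that no suboptimal arm is a point mass, and let $\mathbf H$ vary with $n$.*

*(a) Some regular algorithm has $R_n=O(1)$ if and only if there is an $a\in\mathbb R$ such that $H_j\ge H_j^{\mathrm c}(a)$ for all $j\notin\mathcal O$ and all large $n$. In that case HKLUCB has $R_n=O(1)$.*

*(b) Let $H_j=\lceil H_j^{\mathrm c}(a_j)\rceil$ for $j\notin\mathcal O$, with each $a_j$ fixed, and let $H_o\to\infty$ for $o\in\mathcal O$. Then HKLUCB has*
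$$\lim_{n\to\infty}R_n=\sum_{j\notin\mathcal O}\Delta_j\sqrt{\frac{v_j}{2\pi\kappa_j^3}}\;e^{-a_j/2},$$
*and no regular algorithm has a smaller limit inferior.*

**Proof** At $H_j=\lceil H_j^{\mathrm c}(a)\rceil$ we have $z_j^2=\log L-2\log\log L+a+o(1)$. By (10),

$$w_j\psi(z_j)\to\sqrt{v_j/(2\pi\kappa_j^3)}\;e^{-a/2}.$$

Part (b) follows from Theorems 7 and 4(b). Sufficiency in (a) follows from (12), because $G_j$ is nonincreasing in $H_j$ and $\rho_j\le1$.

If the condition in (a) fails, then for each $a$ some $j\notin\mathcal O$ has $H_j<H_j^{\mathrm c}(a)$ infinitely often. Theorem 7(a) then gives $\limsup R_n\ge ce^{-a/2}$, with $c$ independent of $a$. Let $a\to-\infty$. ∎

### 4.3 How Fast Does the Regret Vanish?

For $j\notin\mathcal O$ and $r\ge0$, let

$$J_j(r)=\inf\{\mathrm{KL}(Q,\nu_j):\ D(Q,\mu_*)\le r\}.$$

Essentially this function appears in the lower-order terms of [13]. Put $A_j=H_jJ_j(L/H_j)$, with $A_j=0$ if $H_j=0$. This is the exponent of the event that the history fails to rule out arm $j$ at confidence level $1/n$. Define

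$$\Gamma(n,\mathbf H)=\min\Big\{B(\mathbf H),\ \min_{j\notin\mathcal O}A_j\Big\}.$$

To treat all histories at once we need a stability property of $J_j$, which is proved in Appendix B.

**Lemma 9** *On an overlapping instance, $J_j$ is nonincreasing, is positive exactly on $[0,\kappa_j)$, and has $J_j(0)=I_j(\mu_*)$. For each $\eta>0$ there is a $C$ such that*
$$J_j(r)\le(1+\eta)J_j(r')+C(r-r')^2\qquad\text{for all }r,r'\ge0. \tag{13}$$

**Theorem 10** *Fix an overlapping instance and $\eta\in(0,1)$. For all $n\ge n_0$ and all $\mathbf H$:*

*(a) every regular algorithm has $R_n\ge c\,e^{-(1+\eta)\Gamma(n,\mathbf H)}$;*

*(b) HKLUCB has $R_n\le C\log n\;e^{-(1-\eta)\Gamma(n,\mathbf H)}$.*

**Proof** (a) Since $\eta$ is arbitrary, it suffices to obtain the factor $1+O(\eta)$ for small $\eta$. We prove one lower bound with exponent $B(\mathbf H)$ and one with each $A_j$. Both use the data-processing inequality in the form

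$$\mathbf P'[F]\ge1-\eta\quad\Longrightarrow\quad\log\frac1{\mathbf P[F]}\le\frac{\mathrm{KL}(\mathbf P',\mathbf P)+\log2}{1-\eta}. \tag{14}$$

*The exponent $B$.* Let $(j,m)$ attain $B(\mathbf H)$, and take $\delta$ as in (6). Put $(m_1,m_2)=(m,m+\delta)$ if $m\ge\bar\mu_j$, and $(m_1,m_2)=(m-\delta,m)$ otherwise. Let $\mathbf P'$ be the instance in which each arm of $\mathcal O$ is tilted to mean $m_1$ and arm $j$ is tilted to mean $m_2$. In this instance every arm of $\mathcal O$ has gap at least $\delta$.

Choose a constant $n_1$ with $KC_0(\log(en_1)/\delta)^p\le\eta n_1$. Let $F$ be the event that an arm outside $\mathcal O$ is pulled in the first $n_1$ rounds. By (2) and Markov's inequality, $\mathbf P'[F]\ge1-\eta$.

The event $F$ is determined by the first $H_i+n_1$ rewards of each arm $i$ and by the algorithm's randomization. By (6), the divergence between the two laws of these variables is at most $(1+\eta)B(\mathbf H)+C$. So (14) gives, for $n\ge n_1$,

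$$R_n\ge c\,\mathbf P[F]\ge c\,e^{-(1+O(\eta))B(\mathbf H)}. \tag{15}$$

*The exponent $A_j$.* If $H_j>N$, then (13) gives

$$B(\mathbf H)\le H_jJ_j(0)\le(1+\eta)A_j+CL^2/H_j\le(1+\eta)A_j+C,$$

and (15) suffices. So let $H_j\le N$. We claim that there is a law $Q$ with $\mu(Q)\le\mu_*$ such that

$$\mathbf P_Q[S^Q_{H_j}>L-u]\le\eta/2,\qquad H_j\,\mathrm{KL}(Q,\nu_j)\le(1+\eta)A_j+C. \tag{16}$$

If $H_j\le L/(2\kappa_j)$, then $Q=\nu_j$ works for large $n$ by Chebyshev's inequality. Otherwise put

$$r=\big(L-u-\sqrt{2VH_j/\eta}\big)_+\big/H_j,$$

and choose $Q$ with $D(Q,\mu_*)\le r$ and $\mathrm{KL}(Q,\nu_j)\le J_j(r)+1/H_j$. If $\mu(Q)>\mu_*$, mix $Q$ with $\nu_j$ until its mean is $\mu_*$. This preserves both properties.

If $r=0$, then $\mu(Q)=\mu_*$ and $\xi_Q=0$, so the first part of (16) is trivial. If $r>0$, it follows from Chebyshev's inequality and Lemma 1. The second part follows from (13), because $H_j(r-L/H_j)^2\le C$. This proves the claim.

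By (16) and Lemma 2, the event $F=\{T_j(n)\ge1\}$ has $\mathbf P_Q[F]\ge1-\eta/2-e^{-u/2}\ge1-\eta$. This event depends on arm $j$ only through its $H_j$ historic rewards. So (14) and (16) give $R_n\ge\Delta_j\mathbf P[F]\ge ce^{-(1+O(\eta))A_j}$.

(b) By Theorem 4(c), it remains to bound the sum in (8). We use Csiszár's inequality [5],

$$\mathbf P[D(\hat\nu_{j,s},\mu_*)\le r]\le e^{-sJ_j(r)}. \tag{17}$$

To verify it, call the event $F$ and assume $\mathbf P[F]>0$. Given $F$, each of the $s$ rewards has law $Q=\mathbf E[\hat\nu_{j,s}\mid F]$. Since (3) is a maximum of linear functionals, $D(Q,\mu_*)\le r$. Superadditivity of divergence against a product law then gives

$$\log(1/\mathbf P[F])=\mathrm{KL}(\mathbf P[\,\cdot\mid F],\nu_j^{\otimes s})\ge s\,\mathrm{KL}(Q,\nu_j)\ge sJ_j(r).$$

For $s\ge L/\kappa_j$ we have $0\le\beta(n,s)+1-L\le C\log(s+2)$, and so $(\beta(n,s)+1-L)^2/s\le C$. By (17) and (13), the $s$th term of (8) is at most

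$$C\exp\big(-sJ_j(L/s)/(1+\eta)\big).$$

This also holds for $s<L/\kappa_j$, where the exponent is zero.

For $s\ge H_j$, monotonicity gives $sJ_j(L/s)\ge A_j+(s-H_j)J_j(L/s)$. There are $O(L)$ terms with $s<2L/\kappa_j$, each at most $Ce^{-A_j/(1+\eta)}$. The other terms have $J_j(L/s)\ge J_j(\kappa_j/2)>0$, so they are bounded by a geometric series with sum at most $Ce^{-A_j/(1+\eta)}$. The total is at most $CLe^{-(1-\eta)A_j}$. ∎

In particular, whenever $\Gamma/\log\log n\to\infty$, HKLUCB has $\log(1/R_n)\sim\Gamma$, and no regular algorithm has a larger exponent. If $H_i/\log n\to h_i\in(0,\infty)$ for every arm, the optimal regret is

$$R_n=n^{-\gamma+o(1)},\qquad\gamma=\min\Big\{B(\mathbf h),\ \min_{j\notin\mathcal O}h_jJ_j(1/h_j)\Big\}. \tag{18}$$

## 5 An Example

Take two Bernoulli arms with means $0.6$ and $0.4$, each with $\lceil h\log n\rceil$ historic observations. Write $\mathrm{kl}$ for the binary divergence. For the worse arm, $\kappa=0.2\log1.5$ and $v=0.96\log^2 1.5$. Theorem 7 and (18) give the optimal expected number of pulls of this arm.

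| History | Optimal number of pulls |
|---|---|
| $h<1/\kappa\approx12.33$ | $(1+o(1))(1/\kappa-h)\log n$ |
| $h=1/\kappa$ | $(6.86\ldots+o(1))\sqrt{\log n}$ |
| $1/\kappa<h\le h_0$ | $n^{-h\,\mathrm{kl}(x,0.4)+o(1)}$, where $x\in(0.4,0.6)$ solves $h\,\mathrm{kl}(x,0.6)=1$ |
| $h\ge h_0$ | $n^{-h\log(25/24)+o(1)}$ |

Here $h_0\approx143$ is the point where the two exponents in (18) meet. The bound (1) first becomes constant at $h=200$. With that much history, HKLUCB has regret $n^{-8.16\ldots+o(1)}$.

## 6 Discussion

The two exponents in $\Gamma$ describe different risks. The exponent $A_j$ measures the chance that arm $j$ must be checked again because the horizon is long. The exponent $B$ measures the chance that the history ranks the arms wrongly. The naive rule of [17], which commits to the best historic mean, pays for a wrong ranking in all $n$ rounds. By Theorem 4(c), the cost to HKLUCB over an infinite run has the exponent of a single round.

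The history of the optimal arms plays no part in the threshold for constant regret. It is, however, needed for vanishing regret. Without it $B=0$, and on an overlapping instance Theorem 10(a) keeps the regret of every regular algorithm bounded away from zero.

Our results assume unbiased history with nonrandom sample sizes, as in [17]. The error terms in Theorem 7 and Corollary 8 decay slowly, so at moderate horizons (8) is the appropriate bound to use.

## 7 Conclusions

We found how much history a regular algorithm needs for constant regret, the value of the regret at that threshold, and the exponent of its decay beyond it. KL-UCB on the pooled sample attains all three and keeps the finite-time guarantee of HUCB1 up to two pulls per arm. Extending Theorem 10 to biased or adaptively collected history, as studied in [3, 15], remains open.

## References

[1] S. Agrawal, S. Juneja, and W. M. Koolen. Regret minimization in heavy-tailed bandits. In *COLT*, 2021.

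[2] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos, and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41, 2013.

[3] W. C. Cheung and L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. In *ICML*, 2024. Extended version: arXiv:2405.02594.

[4] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12, 1984.

[6] L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley, second edition, 1971.

[8] A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.

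[9] Y. Gur and A. Momeni. Adaptive sequential experiments with unknown information arrival processes. arXiv:1907.00107, 2019.

[10] J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. In *COLT*, 2010.

[11] J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *Journal of Machine Learning Research*, 16, 2015.

[12] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

[13] O.-A. Maillard, R. Munos, and G. Stoltz. A finite-time analysis of multi-armed bandits problems with Kullback–Leibler divergences. In *COLT*, 2011.

[14] A. Prevost, T. Mathieu, and O.-A. Maillard. Asymptotically optimal problem-dependent bandit policies for transfer learning. arXiv:2509.19098, 2025.

[15] A. Prevost, T. Mathieu, W. Radji, and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.

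[16] F. Sentenac, I. Lee, and C. Szepesvári. Balancing optimism and pessimism in offline-to-online learning. arXiv:2502.08259, 2025.

[17] P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. In *AISTATS*, 2012.

## A Appendix: Proof of Lemma 6

**Proof** We drop the subscript $j$ and use Cramér's moderate deviation theorem [7, Section XVI.7]. For i.i.d. steps with mean $\kappa$, variance $v>0$ and a finite moment generating function near zero, it states that

$$\mathbf P[S_s\le s\kappa-y\sqrt{sv}]\big/\bar\Phi(y)\to1\qquad(s\to\infty),$$

uniformly over any range $|y|=o(s^{1/6})$.

Let $y_s=(s-L/\kappa)/w$ and $b=2L^{1/8}$, and note that $w\kappa=\sqrt{vL/\kappa}$.

*Terms with $y_s\le b$.* If $|y_s|\le b$, then $s=(L/\kappa)(1+O(b/\sqrt L))$, and so

$$\frac{s\kappa-x}{\sqrt{sv}}=y_s+O(L^{-1/6}).$$

We have $|(\log\bar\Phi)'(y)|\le1+y_+$ and $bL^{-1/6}\to0$. Cramér's theorem therefore gives $\mathbf P[S_s\le x]=(1+o(1))\bar\Phi(y_s)$ uniformly.

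The same holds if $y_s<-b$. In that case $x-s\kappa\ge bw\kappa/2$ and $sv\le(w\kappa)^2$, so both sides are $1-o(1)$ by Chebyshev's inequality.

Since $y_{s+1}-y_s=1/w$ and $b/w\to0$, each of these terms equals $(1+o(1))\,w\int_{y_s}^{y_{s+1}}\bar\Phi(y)\,dy$. Their sum over $s\ge H$ is $(1+o(1))\,w\,(\psi(z)-O(\psi(b)))$. By (10) and $z\le b/2$, we have $\psi(b)=o(\psi(z))$.

*Terms with $y_s>b$.* Put $\theta=b/(w\kappa)$ and $s_0=L/\kappa+bw$. For large $n$,

$$\zeta:=\log\mathbf Ee^{-\theta\xi}=-\theta\kappa+\theta^2v/2+O(\theta^3)<0.$$

By Chernoff's bound, these terms sum to at most $e^{\theta x+s_0\zeta}/(1-e^\zeta)$. Here $1/(1-e^\zeta)=O(w)$, and

$$\theta x+s_0\zeta=-\frac{b^2}2+O\Big(\frac{bu+b^3}{\sqrt L}\Big)=-\frac{b^2}2+o(1).$$

Their sum is thus $O(we^{-2L^{1/4}})$, which is $o(w\psi(z))$ by (10). ∎

## B Appendix: Proof of Lemma 9

**Proof** We drop the subscript $j$. The function $J$ is nonincreasing and vanishes on $[\kappa,\infty)$. It is convex, because $D(Q,\mu_*)$ and $\mathrm{KL}(Q,\nu)$ are convex in $Q$.

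*Behavior at zero.* The tilt with mean $\mu_*$ shows that $J(0)\le I(\mu_*)$. If $D(Q,\mu_*)\le r$, then $\mu(Q)\ge\mu_*-\sqrt{r/2}$ by (4). The Donsker–Varadhan inequality gives $\mathrm{KL}(Q,\nu)\ge I(\mu(Q))$, so $J(r)\ge I(\mu_*-\sqrt{r/2})$ for small $r$. Hence $J(0)=I(\mu_*)$ and $J$ is continuous at zero. By convexity it is continuous on $[0,\infty)$.

*Quadratic bounds.* Put $f(d)=J(\kappa-d)$ for $d\in[0,\kappa]$. We show that

$$cd^2\le f(d)\le Cd^2. \tag{19}$$

If $D(Q,\mu_*)\le\kappa-d$, then $\mathbf E_Q\xi\le\kappa-d$ by (3). For $\theta\in[0,1/2]$, the Donsker–Varadhan inequality gives

$$\mathrm{KL}(Q,\nu)\ge\theta d-\log\mathbf E_\nu e^{\theta(\kappa-\xi)}\ge\theta d-C\theta^2 .$$

Taking $\theta$ to be a small multiple of $d$ proves the lower bound in (19).

For the upper bound, let $Q_0$ be $\nu$ conditioned on $(\mu_*,1]$, so that $D(Q_0,\mu_*)=0$. By convexity, $Q=(1-d/\kappa)\nu+(d/\kappa)Q_0$ has $D(Q,\mu_*)\le\kappa-d$. Moreover,

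$$\mathrm{KL}(Q,\nu)\le\chi^2(Q,\nu)=(d/\kappa)^2\chi^2(Q_0,\nu)\le Cd^2 .$$

*Stability.* There is an $\epsilon\in(0,1/2)$ such that

$$f(d)\le(1+\eta)f((1-\epsilon)d)\qquad\text{for all }d\in[0,\kappa]. \tag{20}$$

For $d\ge\kappa/2$ this follows from uniform continuity and positivity. For $d\le\kappa/2$, convexity and (19) give $f(d)-f((1-\epsilon)d)\le\epsilon f(2d)\le4C\epsilon d^2$, while $f((1-\epsilon)d)\ge cd^2/4$.

Finally, (13) is trivial if $r\ge r'$ or $r\ge\kappa$. Otherwise put $d=\kappa-r$. If $r'-r\le\epsilon d$, then (20) gives $J(r)\le(1+\eta)J(r')$. If $r'-r>\epsilon d$, then (19) gives $J(r)\le C(r'-r)^2/\epsilon^2$. ∎
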